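**ON MAXIMAL INEQUALITIES FOR POLYNOMIAL FITTING ON SEPARATED DESIGNS AND FOR MEASURES OF POSITIVE DIMENSION**

Claude

*Autonomous unpublished manuscript*

We consider the least squares polynomial fits of all degrees to a function given at $n$ distinct points of the line. Let $\Delta$ be the ratio of the largest to the smallest distance between the points. We prove that the squared empirical norm of the pointwise maximum of the fits exceeds that of the function by a factor of order at most $\log\Delta\,(\log\log\Delta)^5$. When $\Delta$ is polynomial in $n$, this lowers the Rademacher–Menshov factor $\log^2n$ to $\log n$, up to iterated logarithms, and an example shows that $\log n/\log\log n$ may be needed. The same bounds hold for the constant in the Doob inequality for the noise coefficients under independent errors with a common finite variance. For a compactly supported measure, an orthogonal polynomial series with $\sum\theta_k^2\log k\,(\log\log k)^5<\infty$ converges at almost every point of positive lower local dimension. No factor $o(\log k/\log\log k)$ has this property.

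Key words: polynomial fitting, orthogonal polynomials, maximal inequality, Doob inequality, Weyl multiplier.

2020 Mathematics Subject Classification: Primary 42C05, 42C10; secondary 60E15, 62G08.

## 1. Introduction

This paper asks how much of the Doob inequality survives in polynomial regression when the errors have only two moments. Let $X=(X_1,\dots,X_n)$, $n\ge2$, be distinct real numbers and

$$(1)\quad Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $\varepsilon_i$ are independent, $\mathbf E\varepsilon_i=0$, and $\mathbf E\varepsilon_i^2=\sigma^2>0$. Let $\pi_0,\dots,\pi_{n-1}$ be the orthonormal polynomials of the empirical measure of the design, with $\deg\pi_k=k$, and let $\|\cdot\|$ be the empirical norm. If $f=\sum\theta_k\pi_k$ on the design, then the coefficients of the data are $\theta_k+\sigma\xi_k/\sqrt n$, where

$$\xi_k=\frac1{\sigma\sqrt n}\sum_{i=1}^n\pi_k(X_i)\varepsilon_i .$$

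Cao and Golubev (2005) derive oracle inequalities for the data-driven choice of the degree from Doob's inequality, applied in particular to the partial sums of $\sum\theta_k\xi_k$. For this purpose they take the $\xi_k$ to be independent and Gaussian. In model (1) the $\xi_k$ are merely uncorrelated, and the partial sums need not form a martingale.

The size of their maximum turns out to be a deterministic characteristic of the design. Denote by

$$S_qf=\sum_{k\le q}\theta_k\pi_k,\qquad S^*f(x)=\max_q|S_qf(x)|$$

the least squares fit of degree $q$ and the envelope of all the fits, and put

$$\kappa(X)=\max_{\|f\|=1}\|S^*f\|.$$

Thus $\kappa(X)$ measures the stability of polynomial fitting when the degree may vary arbitrarily from point to point. We show in Theorem 3 that, up to absolute factors, $\kappa^2(X)$ is also the best constant in the Doob inequality for model (1).

The general tool for bounding $\kappa(X)$ is the Rademacher–Menshov inequality (see Kashin and Saakyan (1989)). If $\|\sum_{k<N}a_k\varphi_k\|\le B\|a\|$ for all $a\in\mathbb R^N$, then

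$$(2)\quad \Big\|\max_q\Big|\sum_{k\le q}a_k\varphi_k\Big|\Big\|\le(2+\log_2N)B\|a\|.$$

It gives $\kappa^2(X)\le C\log^2n$. Accordingly, $\log^2k$ is a *Weyl multiplier* for every orthonormal system: $\sum\theta_k^2\log^2k<\infty$ implies that the series converges almost everywhere. For the trigonometric system, Kolmogorov, Seliverstov, and Plessner lowered the multiplier to $\log k$, and Carleson (1966) removed it. The Kolmogorov–Seliverstov–Plessner argument extends to polynomials whose Lebesgue functions are $O(\log k)$, a property usually deduced from pointwise bounds on the $\pi_k$ (see Alexits (1961)). No such bounds are available for a general design or a general singular measure.

The closest recent results concern other systems. Denisov (2026) constructed a continuous positive weight on the unit circle with an everywhere divergent square summable series in its orthogonal polynomials. The positive results recalled there and in Bessonov and Nicolau (2026) use Menshov's general theorems. For Malmquist–Takenaka rational systems, Mnatsakanyan (2022) found that the maximal operator can grow like the square root of the number of scales involved.

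We prove a bound of the Kolmogorov–Seliverstov–Plessner order, up to iterated logarithms, with no assumption on the size of the polynomials. It depends only on the *spread*

$$\Delta(X)=\frac{\max_{i,j}|X_i-X_j|}{\min_{i\ne j}|X_i-X_j|}.$$

The starting point is the identity $\int v(v-f)\,d\mu=0$, which holds for every least squares fit $v$ with respect to a measure $\mu$. We localize $\mu$ by a random weight which is a martingale and whose width is halved at each step. Then the localized integrals are martingales too. As the window narrows, fits of neighboring degrees come close to a space of small dimension, and many of them can be replaced by the few vertices of a polytope. Up to iterated logarithms, these replacements cost $\|f\|^2$ per step, and there are about $\log\Delta$ steps. The random weights are in the spirit of the stochastic localization of Eldan (2013). The replacements resemble the merging of coresets in Agarwal, Har-Peled, and Varadarajan (2004).

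Section 2 states the results, and Section 3 contains the proofs.

## 2. Maximal Inequalities

The letters $C$ and $c$ denote positive constants, which are absolute unless stated otherwise. We write

$$\Lambda(t)=\log(t+16)\,[\log\log(t+16)]^5 .$$

2.1. SEPARATED DESIGNS. Our main result is the following.

**Theorem 1.** *For every design $X$ consisting of $n\ge2$ distinct points,*

$$\kappa^2(X)\le C\Lambda(\Delta(X)).$$

Suppose that $\Delta(X)\le n^A$ for a fixed $A$. Then $\kappa^2(X)$ is at most of order $\log n\,(\log\log n)^5$. This condition is mild. If the $X_i$ are drawn independently from a law on a bounded interval with an $\alpha$-Hölder distribution function, then the probability that two of them are within $n^{-3/\alpha}$ of each other is $O(1/n)$.

The power of $\log n$ cannot be lowered.

**Theorem 2.** *For every sufficiently large $n$ which is a power of $2$, there are a design of $n$ points with $\Delta(X)\le n^3$ and a function $f$ with $\|f\|=1$ such that*

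$$[S^*f(X_i)]^2\ge\frac{c\log n}{\log\log n}$$

*for at least half of the indices $i$.*

Hence, along these $n$, the largest value of $\kappa^2(X)$ over designs with $\Delta(X)\le n^3$ is $(\log n)^{1+o(1)}$. We do not determine the exact power of $\log\log n$.

2.2. THE DOOB INEQUALITY WITH FINITE VARIANCE. We now return to model (1).

**Theorem 3.** *For every design and every $\theta\in\mathbb R^n$,*

$$(3)\quad \mathbf E\max_q\Big(\sum_{k\le q}\theta_k\xi_k\Big)^2\le50\,\kappa^2(X)\|\theta\|^2,$$

*and for all $\alpha,x>0$*

$$(4)\quad \mathbf P\Big\{\max_q\Big[\sum_{k>q}\theta_k\xi_k-\alpha\sum_{k>q}\theta_k^2\Big]>x\Big\}\le\frac{C\kappa^2(X)}{\alpha x}.$$

*Conversely, there are i.i.d. symmetric errors, whose law depends on $n$, and a vector $\theta\neq0$ for which the left-hand side of (3) is at least $e^{-1}\kappa^2(X)\|\theta\|^2$.*

Inequality (4) is the counterpart, in model (1), of the Gaussian bound by which Cao and Golubev (2005) control the term linear in the noise. It does not cover their quadratic term. By Theorems 1 and 2, on polynomially separated designs the worst-case price for assuming only two moments in (3) is $(\log n)^{1+o(1)}$.

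2.3. SERIES IN ORTHOGONAL POLYNOMIALS. Let $\mu$ be a probability measure on $\mathbb R$ with infinite compact support, and let $\pi_k$ be its orthonormal polynomials. The lower local dimension of $\mu$ at $x$ is

$$\underline d_\mu(x)=\liminf_{r\to0}\frac{\log\mu[x-r,x+r]}{\log r}.$$

**Theorem 4.** *If $\sum_k\theta_k^2\Lambda(k)<\infty$, then $\sum_k\theta_k\pi_k(x)$ converges for $\mu$-almost every $x$ with $\underline d_\mu(x)>0$.*

The theorem gives convergence almost everywhere for every such measure with a Hölder distribution function, however singular it may be. The Cantor measure is one example. In this class the multiplier is optimal up to iterated logarithms.

**Theorem 5.** *There is a probability measure $\mu$ on $[-1,1]$ such that $\mu(U)\le8|U|^{1/3}$ for all intervals $U$ and the following holds. For every positive sequence $\omega(k)=o(\log k/\log\log k)$ there are coefficients with $\sum\theta_k^2[1+\omega(k)]<\infty$ for which the partial sums of $\sum\theta_k\pi_k$ are unbounded $\mu$-almost everywhere.*

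## 3. Proofs

The upper bounds rest on five deterministic lemmas. In these lemmas $\mu$ is a finite positive measure consisting of exactly $n$ atoms, and $\|\cdot\|$ is the norm of the complex space $L^2(\mu)$.

For an interval of integers $I=[a,b)$, let $H_I$ be the span of the $\pi_k$ with $k\in I\cap[0,n)$. Let $P_a$ be the orthogonal projection on $H_{[0,a)}$. By the three-term recurrence,

$$(5)\quad xH_{[a,b)}\subset H_{[a-1,b+1)}.$$

For $z=u+iy$ with $y>0$, define

$$\gamma_z(x)=\frac{y^2}{|x-z|^2},\qquad m_z(I)=\sum_{k\in I}\int\pi_k^2\,\gamma_z\,d\mu .$$

We call $m_z(I)$ the *mass* of $I$. It counts the degrees of freedom that $H_I$ has near $u$ at the scale $y$. The mass is additive in $I$, and a single index has mass at most $1$.

**Lemma 1.** *Let $0<a<b\le n$. The distance from any $\varphi\in H_{[0,a)}$ to $(x-\bar z)H_{[0,b-1)}$ is at most $\|\varphi\|/m_z([a,b))$.*

*Proof.* Put $A_a=\sum_{k<a}|\pi_k(z)|^2$ and $C_l=\int\pi_l(x)(x-z)^{-1}d\mu$. For $k\le l$, the polynomial $[\pi_k(x)-\pi_k(z)]/(x-z)$ is orthogonal to $\pi_l$, so

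$$\int\frac{\pi_k\pi_l}{x-z}\,d\mu=\pi_k(z)C_l .$$

The entries with $k<a\le l$ form a rank one block of an operator of norm at most $1/y$. Therefore $A_a\sum_{l\ge a}|C_l|^2\le y^{-2}$. Since $\gamma_z=y\,\mathrm{Im}\,(x-z)^{-1}$, the Cauchy–Schwarz inequality gives

$$m_z([a,b))=y\sum_{a\le l<b}\mathrm{Im}\,[\pi_l(z)C_l]\le(A_b/A_a)^{1/2}.$$

The distance in question equals $|\varphi(\bar z)|A_b^{-1/2}$, and $|\varphi(\bar z)|\le A_a^{1/2}\|\varphi\|$. $\square$

Fix an integer $\nu\ge2$ and put

$$W_a^-=H_{[0,a)}\ominus(x-\bar z)^\nu H_{[0,a-\nu)},\qquad W_a^+=H_{[a,n)}\ominus(x-\bar z)^\nu H_{[a+\nu,n)} .$$

Let $\Pi_a^\pm$ be the orthogonal projections on these spaces.

**Lemma 2.** *If $a_1<a_2<\dots$ and $m_z([a_i,a_{i+1}))\ge4\nu^2$ for all $i$, then $\|\sum_i\Pi^-_{a_i}\|\le3$ and $\|\sum_i\Pi^+_{a_i}\|\le3$.*

*Proof.* The space $H_b^j=(x-\bar z)^jH_{[0,b-j)}$ has codimension at most $j$ in $H_{[0,b)}$. Let $d\mu_j=|x-z|^{2j}d\mu$. Multiplication by $(x-\bar z)^j$ is an isometry of $L^2(\mu_j)$ onto $L^2(\mu)$, and it maps the polynomials of degree less than $b-j$ onto $H_b^j$.

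Let $t(H)$ be the trace of the form $\int|\varphi|^2\gamma_z\,d\mu$ on a subspace $H$. For $j<a<b$, the mass of $[a-j,b-j)$ with respect to $\mu_j$ is

$$t(H_b^j)-t(H_a^j)\ge m_z([a,b))-j,$$

because $0\le\gamma_z\le1$. If $j<\nu$ and $m_z([a,b))\ge3\nu$, then Lemma 1 applied to $\mu_j$ yields

$$(6)\quad \operatorname{dist}(\varphi,H_b^{j+1})\le\frac{\|\varphi\|}{2\nu},\qquad\varphi\in H_a^j .$$

For $a\le j$ we have $H_a^j=\{0\}$, so (6) holds in this case too.

Suppose now that $m_z([a,b))\ge4\nu^2$. Choose $a=b_0<\dots<b_\nu=b$ so that each $[b_j,b_{j+1})$ has mass at least $3\nu$. Project a vector $\varphi\in H_{[0,a)}$ successively on $H^1_{b_1},\dots,H^\nu_{b_\nu}$. By (6), $\operatorname{dist}(\varphi,H_b^\nu)\le\|\varphi\|/2$. By duality,

$$\|P_a\psi\|\le\|\psi\|/2,\qquad\psi\in W_b^- .$$

Moreover $P_aW_b^-\subset W_a^-$, since $H_a^\nu\subset H_b^\nu$. Iterating, we get $\|\Pi^-_{a_i}\Pi^-_{a_j}\|\le2^{-|i-j|}$. The norm of $\sum_i\Pi_{a_i}^-$ equals that of the block matrix $(\Pi^-_{a_i}\Pi^-_{a_j})$, which is at most $3$ by the Schur test.

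For the second bound, read the recurrence backwards. It shows that $\pi_{n-1}$ has no zeros on the support of $\mu$, and that the functions $\pi_{n-1-k}/\pi_{n-1}$ coincide there with the orthonormal polynomials of $\pi_{n-1}^2\mu$. Division by $\pi_{n-1}$ is an isometry which commutes with multiplication by $x$, reverses the order of the indices, and preserves their masses. It turns the spaces $W^+$ into spaces $W^-$. $\square$

Let $c_\nu(1+t^2)^{-\nu}$ be the probability density of a random variable $T$, which has a rescaled Student law. Fix a real function $f$. For real $v$ define

$$w_z(x)=\frac{c_\nu y^{2\nu-1}}{|x-z|^{2\nu}},\qquad\|v\|_z^2=\int v^2w_z\,d\mu,\qquad Q_z(v)=\int v(v-f)w_z\,d\mu .$$

For $I=[a,b)$, let $\mathcal A_I$ be the set of real functions in $P_af+H_I$. It contains $S_qf$ for $q\in I$, and $\mathcal A_I\subset\mathcal A_{I'}$ when $I\subset I'$. Put

$$e_z(I)=\Big[-\min_{v\in\mathcal A_I}Q_z(v)\Big]_+ .$$

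**Lemma 3.** *Let $I_1,I_2,\dots$ be consecutive intervals with $m_z(I_i\cup I_{i+1})\ge\beta$ for all $i$, where $0<\beta\le1$. Then*

$$\sum_ie_z(I_i)\le C\nu^2\beta^{-1}\|f\|_z^2 .$$

*Proof.* Let $\chi$ be the positive multiple of $(x-z)^{-\nu}$ with $|\chi|^2=w_z$. For $I=[a,b)$, the space $L^2(\mu)$ is the orthogonal sum of

$$(x-\bar z)^\nu H_{[0,a-\nu)},\qquad W_a^-\oplus H_I\oplus W_b^+,\qquad(x-\bar z)^\nu H_{[b+\nu,n)} .$$

Let $\Pi_I$ be the projection on the middle summand. If $v\in\mathcal A_I$, then $v\in H_{[0,b)}$ and $f-v\in H_{[a,n)}$. Hence $\chi v$ is orthogonal to the third summand and $\chi(f-v)$ is orthogonal to the first. It follows that

$$-Q_z(v)=\langle\Pi_I\chi v,\ \Pi_I\chi f-\Pi_I\chi v\rangle\le\tfrac14\|\Pi_I\chi f\|^2 .$$

The spaces $H_{I_i}$ are mutually orthogonal. Divide the indices $i$ into residue classes modulo $2\lceil4\nu^2/\beta\rceil$. Within each class, Lemma 2 applies to the left endpoints and to the right endpoints. Thus $\|\sum_i\Pi_{I_i}\|\le C\nu^2/\beta$, and it remains to note that $\|\chi f\|=\|f\|_z$. $\square$

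In the next two lemmas we use

$$r=8\nu+96,\qquad K=8r^2(\nu+1),\qquad\delta=2r^24^{-\nu}.$$

**Lemma 4.** *If $m_z(I)\le6$, then the space of real functions in $H_I$ has a subspace of codimension at most $r$ on which*

$$(7)\quad \int_{|x-u|\le y}\varphi^2w_z\,d\mu\le4^{-\nu}\|\varphi\|_z^2 .$$

*Proof.* Let $I=[a,b)$ and $I'=[a+2\nu,b-2\nu)$. The form $\int|\psi|^2\gamma_z\,d\mu$ has trace at most $6$ on $H_{I'}$. So it is bounded by $\|\psi\|^2/8$ on a subspace of codimension at most $48$. For $\psi$ in this subspace, put $\varphi=(x-z)^{2\nu}\psi$. By Jensen's inequality,

$$\int\frac{|\varphi|^2}{|x-z|^{2\nu}}\,d\mu=y^{2\nu}\int|\psi|^2\gamma_z^{-\nu}d\mu\ge(8y^2)^\nu\|\psi\|^2 .$$

The part of this integral over $|x-u|\le y$ is at most $(2y^2)^\nu\|\psi\|^2$. By (5), these $\varphi$ form a subspace of $H_I$ of complex codimension at most $4\nu+48$. Its real elements form the required subspace. $\square$

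Families of functions are counted with multiplicity from now on.

**Lemma 5.** *Let $m_z(I)\le6$, let $\mathcal V$ be a finite nonempty family in $\mathcal A_I$, and put $E=\sum_{v\in\mathcal V}[Q_z(v)+e_z(I)]$. There are a family $\mathcal V'$ in $\mathcal A_I$ with at most $K$ members and a function $R\ge0$ such that*

$$\sum_{v\in\mathcal V'}Q_z(v)\le(1+\delta)E,\qquad\max_{v\in\mathcal V}|v|\le\max_{v\in\mathcal V'}|v|+R,\qquad\int_{|x-u|\le y}R^2w_z\,d\mu\le4^{-\nu}E .$$

*Proof.* If $|\mathcal V|\le K$, take $\mathcal V'=\mathcal V$ and $R=0$. Otherwise let $v_0$ minimize $Q_z$ on $\mathcal A_I$, so that $Q_z(v)=\|v-v_0\|_z^2+Q_z(v_0)$ there. Number the members $v_1,v_2,\dots$ of $\mathcal V$ so that the distances $\rho_i=\|v_i-v_0\|_z$ are nonincreasing. Note that $\sum\rho_i^2\le E$.

Put $B=8r^2$. Let $j$ be the least integer in $[0,\nu)$ with $\rho_{(j+1)B+1}\ge\rho_{jB+1}/2$, and let $j=\nu$ if there is none. Write $\rho=\rho_{jB+1}$.

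By Lemma 4 there are real $\varphi_1,\dots,\varphi_p\in H_I$, $1\le p\le r$, which are orthonormal for $\|\cdot\|_z$ and such that (7) holds on their orthogonal complement. Keep $v_1,\dots,v_{jB}$ and replace all the other members by the $2p$ functions

$$v_0\pm\sqrt r\,\rho\,\varphi_l,\qquad l=1,\dots,p.$$

The new family $\mathcal V'$ has at most $K$ members.

The squared distances of the new functions from $v_0$ add up to at most $2r^2\rho^2$. If $j<\nu$, those of the removed functions add up to at least $B\rho^2/4=2r^2\rho^2$. If $j=\nu$, then $\rho\le2^{-\nu}\rho_1$, and so $2r^2\rho^2\le\delta E$. In both cases

$$\sum_{\mathcal V'}Q_z(v)\le\sum_{\mathcal V}Q_z(v)-(|\mathcal V|-|\mathcal V'|)Q_z(v_0)+\delta E\le(1+\delta)E .$$

For a removed $v_i$, write $v_i-v_0=\alpha_i+\beta_i$, where $\alpha_i$ is the projection on the span of the $\varphi_l$. Since $\|\alpha_i\|_z\le\rho$, the function $v_0+\alpha_i$ is a convex combination of the new functions. Take $R^2=\sum\beta_i^2$ and apply (7) to each $\beta_i$. $\square$

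3.1. PROOF OF THEOREMS 1 AND 4. Both theorems follow from one inequality.

**Lemma 6.** *Let $\mu$ be a probability measure on $[0,1]$ with at least $N$ points in its support. Let $L\ge2$ be an integer and*

$$G=\{x:\ m_{x+i2^{-L}}([0,N))<2\}.$$

*Then every real polynomial $f$ of degree less than $N$ satisfies*

$$\int_G(S^*f)^2d\mu\le CL(\log L)^5\|f\|^2 .$$

*Proof.* The set $G$ increases with $L$, so we may assume that $L$ is large. Take $\nu=\lceil2\log_2L\rceil$. Since $c_\nu\le\sqrt{\nu/\pi}$, we have $\mathbf P\{|T|>1\}\le\sqrt{\pi\nu}\,2^{-\nu}$. Hence

$$(8)\quad (L+1)\mathbf P\{|T|>1\}\le\tfrac12,\qquad\delta L\le1,\qquad4^{-\nu}\le L^{-4}.$$

Suppose first that $\mu$ has finite support.

*Random windows.* Student laws are self-decomposable (Halgreen (1979)). In particular, there is a random variable $D$, independent of $T$, such that $T/2+D$ has the law of $T$. Clearly $\mathbf ED^2\le\mathbf ET^2\le1$. Let $D_1,\dots,D_L$ be independent copies of $D$, and put

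$$y_s=2^{-s},\qquad u_s=u_{s-1}+y_{s-1}D_s,\qquad z_s=u_s+iy_s .$$

In this proof $\mathbf E$ denotes the expectation over the $D_s$ combined with Lebesgue integration over $u_0\in\mathbb R$. We write $w_s$, $m_s$, $Q_s$, $e_s$, $\|\cdot\|_s$ for the quantities at $z_s$. By the choice of $D$,

$$(9)\quad \mathbf Ew_s(x)=1,\qquad\mathbf E[Zw_t(x)]=\mathbf E[Zw_s(x)]\quad(t\ge s)$$

for every nonnegative function $Z$ of $u_0,\dots,u_s$. Define the decreasing sets

$$G_s=\{x\in G\cap[0,1]:\ |x-u_t|\le y_t\ \text{for all}\ t\le s\}.$$

By (8) and (9), for $x\in G\cap[0,1]$,

$$(10)\quad \mathbf E[w_L(x)\mathbf 1(x\in G_L)]\ge1-(L+1)\mathbf P\{|T|>1\}\ge\tfrac12 .$$

Put $\lambda_0=1+u_0^2$ and $\lambda_s=1+D_s^2$ for $s\ge1$. Then $\mathbf E[\lambda_sw_s(x)]\le3$ for $x\in[0,1]$, and $\lambda_s\le5$ whenever $G_s\ne\emptyset$. Comparing the kernels $\gamma_z$ pointwise, we obtain

$$(11)\quad m_0(\{k\})\ge\frac1{8\lambda_0},\qquad m_s(I)\ge\frac{m_{s-1}(I)}{8\lambda_s}.$$

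If $G_s\ne\emptyset$ and $t\le s$, then $|u_s-u_t|\le2y_t$. The inequality $1+(|h|+2)^2\le6(1+h^2)$ then gives

$$(12)\quad m_s(I)\le6m_t(I).$$

*Merging and replacement.* We maintain a partition of $[0,N)$ into intervals, called cells. Each cell $I$ carries a family in $\mathcal A_I$. At the start the cells are the singletons $\{k\}$, and $\{k\}$ carries the one function $S_kf$.

At step $s=0,\dots,L$, if $G_s=\emptyset$, we delete all the functions and stop. Otherwise we unite two adjacent cells, together with their families, whenever their union has mass $m_s\le1$. We repeat this as long as possible, and then apply Lemma 5 at $z_s$ to every cell. Each cell has $m_t\le1$ for some $t\le s$, so (12) shows that the lemma is applicable.

Let $\mathcal V_s$ be the family of all functions present after step $s$. Let $\mathcal V_{-1}$ be the initial family, and let $\mathcal V_s=\emptyset$ once we have stopped. All choices are finite-dimensional and can be made measurably in $u_0,\dots,u_s$. These variables, and with them the members of $\mathcal V_s$, are bounded when $G_s\ne\emptyset$. So the integrals below are finite.

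After a completed step $s$, each cell carries at most $K$ functions, and any two adjacent cells have total mass $m_s>1$. By (11), at the beginning of step $s$ any two adjacent cells have total mass $m_s\ge1/(8\lambda_s)$. If $G_s\ne\emptyset$, this is at least $1/40$, so a new cell consists of at most $81$ old ones.

*The cost of one step.* For $v\in\mathcal V_{s-1}$, let $I(v)$ be its cell after the merging at step $s$, or its old cell if $G_s=\emptyset$. Apply Lemma 3 with $\beta=1$ in the first case and $\beta=1/(8\lambda_s)$ in the second. We get

$$\sum_{v\in\mathcal V_{s-1}}e_s(I(v))\le CK\nu^2\lambda_s\|f\|_s^2 .$$

The integral $\mathbf E$ of the right-hand side is at most $A=C\nu^5\|f\|^2$. Put

$$q_s=\mathbf E\sum_{v\in\mathcal V_s}Q_s(v),\qquad E_s=\mathbf E\sum_{v\in\mathcal V_{s-1}}[Q_s(v)+e_s(I(v))].$$

Every summand in $E_s$ is nonnegative. Therefore Lemma 5 gives $q_s\le(1+\delta)E_s$, the case of deletion included. By (9), $E_s\le q_{s-1}+A$ for $s\ge1$. Also $E_0\le A$, because

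$$\mathbf EQ_0(S_kf)=\int S_kf\,(S_kf-f)\,d\mu=0 .$$

Since $\delta L\le1$, we conclude that

$$(13)\quad E_s\le CLA,\qquad q_s\le CLA,\qquad s=0,\dots,L .$$

*The maximal function.* Consider the seminorm $[\![h]\!]^2=\mathbf E\int_{G_L}h^2w_L\,d\mu$. By (10), $\int_G(S^*f)^2d\mu\le2[\![S^*f]\!]^2$. Let $R_s^2$ be the sum over the cells of the functions $R^2$ produced by Lemma 5 at step $s$. On $G_L$ we have

$$(14)\quad S^*f\le\max_{v\in\mathcal V_L}|v|+\sum_{s=0}^LR_s .$$

By (9) and Lemma 5,

$$[\![R_s]\!]^2\le\mathbf E\int_{G_s}R_s^2w_s\,d\mu\le4^{-\nu}E_s.$$

Together with (8) and (13), this gives $\sum_s[\![R_s]\!]\le C\sqrt A$.

If $G_L$ contains a point $x$, then $|x-u_L|\le y_L$, and so $m_L([0,N))\le3m_{x+iy_L}([0,N))<6$. Thus at most $12$ cells remain, and $|\mathcal V_L|\le12K$. Since $v^2\le2v(v-f)+f^2$,

$$[\![\max_{v\in\mathcal V_L}|v|]\!]^2\le\mathbf E\sum_{v\in\mathcal V_L}\|v\|_L^2\le2q_L+12K\|f\|^2\le CLA .$$

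By (14), the lemma is proved for measures with finite support.

For a measure $\mu$ with infinite support, let $\mu^{(n)}$, $n\ge N$, be its Gauss quadrature with $n$ nodes. These measures have the same $\pi_0,\dots,\pi_{N-1}$ as $\mu$ and converge weakly to $\mu$. Their functions $x\mapsto m_{x+i2^{-L}}([0,N))$ converge locally uniformly. Let $0\le h\le1$ be continuous, with compact support in the open set $G$. For large $n$, the case already proved bounds $\int h\,(S^*f)^2d\mu^{(n)}$. Let $n\to\infty$, and then let $h$ increase to the indicator of $G$. $\square$

*Proof of Theorem 1.* An affine change of the variable makes the extreme design points equal to $0$ and $1$. The gaps are then at least $1/\Delta$. Let $\mu$ be the empirical measure and $N=n$. The measure $\sum_{k<n}\pi_k^2\,d\mu$ gives mass $1$ to each design point. Hence, for $y\le1/(2\Delta)$,

$$m_{X_j+iy}([0,n))\le1+2\sum_{l\ge1}\frac{y^2\Delta^2}{l^2}<2 .$$

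So with $L=\lceil\log_2\Delta\rceil+2$ the set $G$ contains the whole design, and Lemma 6 applies. $\square$

*Proof of Theorem 4.* We may assume that $\mu$ is supported in $[0,1]$. The points with $\underline d_\mu(x)>0$ are covered by the sets

$$\Omega_p=\{x:\ \mu[x-t,x+t]\le p\,t^{1/p}\ \text{for all}\ t>0\},\qquad p=1,2,\dots$$

Fix $p$, and allow the constants to depend on it. Any interval $U$ satisfies $\mu(U\cap\Omega_p)\le p|U|^{1/p}$. Summing over dyadic annuli, we get $\int_{\Omega_p}\gamma_{x+iy}(t)\,d\mu(x)\le Cy^{1/p}$ for all $t$. By Fubini's theorem,

$$\int_{\Omega_p}m_{x+iy}([0,N))\,d\mu(x)\le CNy^{1/p}.$$

Let $G^{(j)}$ be the set $G$ for $N=2^{j+1}$ and $L=2p(j+1)$. Then $\mu(\Omega_p\setminus G^{(j)})\le C2^{-j}$. So almost every point of $\Omega_p$ lies in $G^{(j)}$ for all large $j$.

Put $f_j=\sum_{2^j\le k<2^{j+1}}\theta_k\pi_k$. By assumption, $\sum_{j\ge2}j(\log j)^5\|f_j\|^2<\infty$. Lemma 6 now shows that $S^*f_j\to0$ almost everywhere on $\Omega_p$. By the Cauchy–Schwarz inequality $\sum_j\|f_j\|<\infty$, so $\sum_jf_j$ converges almost everywhere. These two facts prove the theorem. $\square$

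3.2. PROOF OF THEOREMS 2 AND 5. We approximate a tensor power of a small rotation by orthogonal polynomials. Orthonormal systems built from binary blocks, with a maximal function of order $\sqrt{\log N}$, go back to Kashin (see Solodov (2021)). Our task is to obtain this growth from polynomials while keeping the points separated.

Call a polynomial $\Phi$ of degree $d$ *admissible* if $\Phi^{-1}[-1,1]$ is a union of $d$ subintervals of $[-1,1]$ with disjoint interiors, each mapped monotonically onto $[-1,1]$. We call them the intervals of $\Phi$. Compositions of admissible polynomials are admissible, and so is $T_2(x)=2x^2-1$.

Let $\rho$ be a probability measure on $[-1,1]$. Take a point with law $\rho$, and choose independently and uniformly one of the intervals of $\Phi$. Denote by $\Phi^*\rho$ the law of the preimage of the point in this interval. The next fact is well known (see Geronimo and Van Assche (1988)).

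**Lemma 7.** *If $\pi_k$ is the orthonormal polynomial of degree $k$ for $\rho$, then $\pi_k\circ\Phi$ is, up to sign, the orthonormal polynomial of degree $kd$ for $\Phi^*\rho$.*

*Proof.* A polynomial of degree less than $kd$ can be written as $\sum_{j<k}p_j\Phi^j$ with $\deg p_j<d$. By Newton's identities, the sum of $p_j$ over the roots of $\Phi(x)=y$ does not depend on $y$. So the average of the given polynomial over these roots is a polynomial in $y$ of degree less than $k$, and it is orthogonal to $\pi_k$. $\square$

We write $g^{\circ t}$ for the $t$-th iterate of $g$.

**Lemma 8.** *For every sufficiently large integer $J$ there is an admissible polynomial $g=g_J$ of degree $4$, with $|g'|\le32J^{16}$ on $[-1,1]$, which has the following property. Let $\rho_0$ be any probability measure on $[-1,1]$, and let $\pi_k$ be the orthonormal polynomials of $\rho=(g^{\circ J})^*\rho_0$. Then there is $f=\sum_{0<k<4^J}\theta_k\pi_k$ with $\|\theta\|=1$ such that*

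$$S^*f\ge\sqrt J/150\quad\text{on}\quad A\setminus A'.$$

*Here $A$ is a union of at least three quarters of the intervals of $g^{\circ J}$, and $\rho(A')\le C/J$.*

*Proof.* Put $\tau=J^{-1/2}$, $\eta=J^{-4}$, $\alpha=(1+\tau^2)^{-1/2}$, and $\beta=\tau\alpha$. Define

$$d_1=-\tfrac12-\eta\alpha,\quad d_2=-\tfrac12+\eta\alpha,\quad d_3=\tfrac12+\eta\beta,\quad d_4=\tfrac12-\eta\beta,\qquad g(x)=\eta^{-4}\prod_{i=1}^4(x-d_i).$$

At the two points $d_i\pm\eta^2$, the values of $g$ have opposite signs and modulus at least $\beta/(4\eta)>1$. Hence $g$ is admissible, and its $i$-th interval lies within $\eta^2$ of $d_i$. The bound on $g'$ is immediate.

Let $h(x)=(x^2-\frac14)/\eta$, and let $\ell$ be the affine function with $\ell(-\frac12)=-\tau$ and $\ell(\frac12)=1/\tau$. Consider the polynomials

$$p_0=1,\qquad p_1=2x,\qquad p_2=\sqrt2\,h,\qquad p_3=\sqrt2\,h\ell,$$

of degrees $0,1,2,3$. On the $i$-th interval of $g$ we have $p_k=V(k,i)+O(\eta/\tau)$, where the rows of $V$ are

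$$(1,1,1,1),\quad(-1,-1,1,1),\quad\sqrt2\,(\alpha,-\alpha,\beta,-\beta),\quad\sqrt2\,(-\beta,\beta,\alpha,-\alpha).$$

These rows are orthonormal for the uniform law on four points.

Let $i_t=i_t(x)$ be the number of the interval of $g$ that contains $g^{\circ(t-1)}(x)$. Under $\rho$, the variables $i_1,\dots,i_J$ are independent and uniform. For $k=\sum_{t=1}^Jk_t4^{t-1}$ with $0\le k_t\le3$, put

$$\psi_k(x)=\prod_{t=1}^Jp_{k_t}\big(g^{\circ(t-1)}(x)\big),\qquad U_k(x)=\prod_{t=1}^JV(k_t,i_t).$$

Then $\psi_k$ has degree exactly $k$, and the $U_k$ are orthonormal in $L^2(\rho)$.

*Comparison of the systems.* Let $\Psi a=\sum a_k\psi_k$ and $Ua=\sum a_kU_k$. Conditioning on $g(x)$, we see that the operator

$$(F_0,\dots,F_3)\mapsto\sum_kp_k(x)F_k(g(x))$$

differs in norm by at most $C\eta/\tau$ from the isometry obtained by putting $V(k,i_1)$ in place of $p_k(x)$. Induction on the number of factors gives

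$$\|\Psi-U\|\le(1+C\eta/\tau)^J-1\le CJ^{-5/2}.$$

Hence the Gram matrix $\Gamma=\Psi^*\Psi$ satisfies $\|\Gamma-\mathrm{Id}\|\le CJ^{-5/2}$.

We now use a standard perturbation argument for the Cholesky factor. For $0\le s\le1$ write $\mathrm{Id}+s(\Gamma-\mathrm{Id})=R_s^\top R_s$, where $R_s$ is upper triangular with positive diagonal. Then $\|R_s\|\le2$ and $\|R_s^{-1}\|\le2$. Differentiation shows that $R_s'R_s^{-1}$ is the upper triangular part, with halved diagonal, of $R_s^{-\top}(\Gamma-\mathrm{Id})R_s^{-1}$. Splitting the triangle into dyadic blocks shows that taking this part multiplies the norm by at most $2J+1$. Therefore $\|R_1-\mathrm{Id}\|\le CJ^{-3/2}$.

The columns of $\Psi R_1^{-1}$ are the $\pi_k$, with a suitable choice of signs. It follows that $\|\sum a_k(\pi_k-U_k)\|\le CJ^{-3/2}\|a\|$ for all $a$. By (2) and Chebyshev's inequality, for any unit vector $\theta$,

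$$(15)\quad \max_q\Big|\sum_{k\le q}\theta_k(\pi_k-U_k)\Big|\le1$$

outside a set $A'$ with $\rho(A')\le C/J$.

*A large partial sum.* Take $\theta_k=2^{-J/2}$ if all the digits $k_t$ belong to $\{2,3\}$, and $\theta_k=0$ otherwise. Put $\zeta_t=-1$ if $i_t\le2$ and $\zeta_t=1$ if $i_t\ge3$. The pair $2^{-1/2}(V(2,i_t),V(3,i_t))$ equals $\pm(\alpha,-\beta)$ in the first case and $\pm(\beta,\alpha)$ in the second.

Let $q(x)$ have the digit $2$ in the places where $\zeta_t=-1$ and the digit $3$ where $\zeta_t=1$. Group the indices $k<q(x)$ by the highest place in which they differ from $q(x)$. This gives

$$\Big|\sum_{k<q(x)}\theta_kU_k(x)\Big|=\sum_{t:\,\zeta_t=1}\alpha^{J-t}\beta\prod_{l<t}(\alpha+\zeta_l\beta)=\alpha^J\tau\sum_{t:\,\zeta_t=1}\ \prod_{l<t}(1+\tau\zeta_l).$$

Let $A$ be the event that $\max_t|\zeta_1+\dots+\zeta_t|\le2\sqrt J$. By Kolmogorov's inequality, $\rho(A)\ge3/4$. On $A$, at least $J/4$ of the $\zeta_t$ equal $1$. Each product is at least $e^{-3}$ there, since $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$. As $\alpha^J\ge e^{-1/2}$, the whole expression is at least $\sqrt J/140$. Combining this with (15) proves the lemma. $\square$

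Put $p(J)=\lceil J\log_2(32J^{16})\rceil$. Suppose that maps are applied one after another in blocks, where a block consists of at least $p(J)$ copies of $T_2$ followed by $J$ copies of $g_J$. Let $\Phi$ be the composition of any initial segment of such a sequence. If it contains $p$ copies of $T_2$, then the chain rule bounds $|\Phi'|$ by $4^p2^p$ on $\Phi^{-1}[-1,1]$. Thus

$$(16)\quad |\Phi'|\le(\deg\Phi)^3\quad\text{on}\quad\Phi^{-1}[-1,1].$$

*Proof of Theorem 2.* Let $J$ be the largest integer with $2J+p(J)\le\log_2n$. Then $J\ge c\log n/\log\log n$. Let $\Theta$ be the iterate of $T_2$ of degree $n4^{-J}$, and take as the design the $n$ zeros of $\Phi=g_J^{\circ J}\circ\Theta$. By (16), each zero is at least $n^{-3}$ away from both ends of its interval. Hence $\Delta(X)\le n^3$.

The empirical measure is $\Theta^*\rho$, where $\rho$ is the measure of Lemma 8 with $\rho_0$ the unit mass at $0$. Let $f$ be the function from that lemma. By Lemma 7, $f\circ\Theta$ has norm $1$, and its maximal function is $(S^*f)\circ\Theta$. For large $J$ we have $\rho(A\setminus A')\ge1/2$. $\square$

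*Proof of Theorem 5.* Take the blocks with $J=2^j$, $j\ge j_0$, each with exactly $p(J)$ copies of $T_2$, where $j_0$ is large enough for Lemma 8. Let $\Phi_t$ be the composition of the first $t$ maps, and let $N_t$ be its degree.

Choose one inverse branch of each map, independently and uniformly. This selects a decreasing sequence of intervals of $\Phi_1,\Phi_2,\dots$ Different choices give intersections with disjoint interiors, so only countably many choices give more than one point. Thus the intersection is almost surely a single point $x$. Let $\mu$ be its law.

By (16), the intervals of $\Phi_t$ have length at least $2N_t^{-3}$. An interval $U$ with $|U|\le N_t^{-3}$ meets at most two of them, and so $\mu(U)\le2/N_t$. Since $N_{t+1}\le4N_t$, we obtain $\mu(U)\le8|U|^{1/3}$.

Let $\Theta_j$ be the composition of all the maps preceding the first copy of $g_J$, $J=2^j$, and let $M_j$ be its degree. Then $\mu=\Theta_j^*\rho$, where $\rho$ has the form considered in Lemma 8. By Lemmas 7 and 8, there is a polynomial $f_j$ of norm $1$ whose coefficients are supported in $[M_j,4^JM_j)$ and which satisfies

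$$S^*f_j\ge2^{j/2}/150\quad\text{on}\quad A_j\setminus A_j'.$$

These ranges of indices are disjoint. The events $A_j$ depend on disjoint groups of branch choices, so they are independent, and each has probability at least $3/4$. Moreover $\sum_j\mu(A_j')<\infty$.

Since $\log(4^JM_j)\le CJ\log J$, the maximum of $1+\omega$ over the $j$-th range is $o(2^j)$. Choose $j_1<j_2<\dots$ so that for $j=j_l$ this maximum is at most $2^{j_l-l}$. Let $\theta_k$ be the coefficients of

$$\sum_{l\ge1}l\,2^{-j_l/2}f_{j_l}.$$

Then $\sum\theta_k^2[1+\omega(k)]\le\sum l^22^{-l}<\infty$. By the two Borel–Cantelli lemmas, almost every $x$ lies in $A_{j_l}\setminus A'_{j_l}$ for infinitely many $l$. For each such $l$, two partial sums at $x$ differ by at least $l/150$. $\square$

3.3. PROOF OF THEOREM 3. Write $\kappa=\kappa(X)$, and note that $\kappa\ge1$. For $f=\sum\theta_k\pi_k$, put

$$Z(\theta)=\max_q\Big|\sum_{k\le q}\theta_k\xi_k\Big|=\frac1{\sigma\sqrt n}\max_q\Big|\sum_{i=1}^nS_qf(X_i)\varepsilon_i\Big|.$$

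Replacing $\varepsilon_i$ by an independent copy $\varepsilon_i'$ changes $Z(\theta)$ by at most $S^*f(X_i)|\varepsilon_i-\varepsilon_i'|/(\sigma\sqrt n)$. By the Efron–Stein inequality (Boucheron, Lugosi, and Massart (2013), Theorem 3.1), the variance is at most half the sum of the mean squares of these changes. Thus

$$(17)\quad \operatorname{Var}Z(\theta)\le\|S^*f\|^2\le\kappa^2\|\theta\|^2 .$$

Let $a=\max_{\|\theta\|=1}\mathbf EZ(\theta)$. Given a unit vector $\theta$, choose $l$ so that the vectors $\theta'_k=\theta_k\mathbf 1(k<l)$ and $\theta''_k=\theta_k\mathbf 1(k>l)$ both have squared norm at most $1/2$. Then

$$Z(\theta)\le\Big|\sum_{k\le l}\theta_k\xi_k\Big|+\max\{Z(\theta'),Z(\theta'')\}.$$

The expectation of the last maximum is at most the larger of the two expectations plus the square root of the sum of the two variances. By (17), $a\le1+a/\sqrt2+\kappa$, and so $a\le7\kappa$. Using (17) once more, we obtain (3).

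To prove (4), put $W_q=\sum_{k>q}\theta_k\xi_k$ and $V_q=\sum_{k>q}\theta_k^2$. For $j\ge0$, let $M_j$ be the maximum of $|W_q|$ over those $q$ for which $\alpha V_q\le2^jx$. Applying (3) to a tail of $\theta$, we get $\mathbf EM_j^2\le200\kappa^22^jx/\alpha$. Suppose that $W_q>x+\alpha V_q$, and let $j\geq0$ be the least integer with $\alpha V_q\le2^jx$. Then $M_j>2^{j-1}x$. Chebyshev's inequality and summation over $j$ give (4).

Finally, let $\varepsilon_i$ take each of the values $\pm\sigma\sqrt n$ with probability $1/(2n)$, and the value $0$ otherwise. With probability $(1-1/n)^{n-1}\ge e^{-1}$, exactly one error is nonzero. On this event its index $i$ is uniformly distributed and $Z(\theta)=S^*f(X_i)$. Hence $\mathbf EZ^2(\theta)\ge e^{-1}\|S^*f\|^2$. It remains to take an $f$ at which $\kappa$ is attained. $\square$
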